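# A NOTE ON TIHONOV APPROXIMANTS IN $L^p$ AND THE LERAY–SCHAUDER PRINCIPLE WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Tihonov approximants of an accretive operator in $L^p$, $1<p<\infty$, with no assumption on its domain or range. If $x_0,\dots,x_N$ ($N\ge2$) are approximants with decreasing parameters, their mean step is at most $C_p\|x_N\|/\log N$. In this class of operators the order $1/\log N$ is attained in $L^p[0,1]$ for every $p\ne2$, whereas for $p=2$ the mean step is at most $\|x_N\|/\sqrt N$. It follows that bounded approximants converge strongly as the parameter tends to zero. It also follows that the Leray–Schauder principle for nonexpansive maps holds on every bounded open neighborhood of the origin in $L^p$, convex or not. Both consequences fail for a uniformly convex and uniformly smooth norm arbitrarily close to a Hilbert norm.

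**AMS(MOS) Classification:** 47H06, 47H09, 47H10, 90C33

**Keywords:** Accretive operators, Tihonov regularization, Leray–Schauder condition, nonexpansive maps, Hilbert transform.

## SIGNIFICANCE AND EXPLANATION

In Euclidean space, regularized solutions of a monotone problem can be shown to converge by comparing them with one another. The standard proofs for other norms also need a convex domain. This note shows that comparison alone suffices in $L^p$ and determines how strong a bound it can give. An example shows that uniform convexity and uniform smoothness of the norm are not enough.

## 1. Introduction

An operator $A\subseteq X\times X$ in a real Banach space $X$ is *accretive* if

$$\|x-y\|\le\|x-y+\lambda(a-b)\|\qquad\forall\, a\in Ax,\ b\in Ay,\ \lambda>0 .$$

In Hilbert space this is monotonicity. Tihonov's method replaces the problem $0\in Ax$ by the problems $0\in Ax+\varepsilon x$, whose solutions are called *approximants*. For monotone complementarity problems, [Subramanian, 1985] showed that approximants $x,y$ with parameters $\varepsilon>\varepsilon'$ satisfy

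$$\|y-x\|^2\le\frac{\varepsilon-\varepsilon'}{\varepsilon+\varepsilon'}\,\big(\|y\|^2-\|x\|^2\big).\tag{1.1}$$

Along decreasing parameters this gives $\sum_{k=1}^N\|x_k-x_{k-1}\|^2\le\|x_N\|^2$, and it shows that bounded approximants are Cauchy. Arguments of this kind go back to [Halpern, 1967] and [Crandall & Pazy, 1969]. They use no compactness, convexity or maximality. For this reason the Leray–Schauder principle for nonexpansive maps holds on arbitrary bounded open sets of a Hilbert space (see [Precup, 1996]).

For other norms the standard results need more.

- The convergence theorem of [Reich, 1980] in uniformly smooth spaces, and its extension in [Morales & Jung, 2000], require $m$-accretivity, or a convex domain with a range or inwardness condition.
- The quantitative version in [Kohlenbach & Sipoş, 2021] also assumes a convex domain. It gives a rate of metastability rather than a bound on the number of steps of a given size.
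- The Leray–Schauder principle is known for convex domains ([Browder, 1968], [Kirk, 1975], [Morales, 2009]). The theorem of [Kirk & Schöneberg, 1977] allows general open sets under a different boundary condition.

The difficulty is that the usual proofs evaluate the operator at a weak limit or an asymptotic center. Such a point need not belong to a nonconvex domain.

This note asks how much of the Hilbert space argument survives. In $L^p$ the analogue of (1.1) no longer telescopes. We sum it instead against the kernel of the Hilbert transform, and obtain the growth estimate of Theorem 3.1. Section 4 deduces the Leray–Schauder principle on arbitrary bounded open neighborhoods of the origin in $L^p$. Section 5 shows that the estimate has the right order for every $p\ne2$. It also shows that convergence and the Leray–Schauder principle can both fail in a uniformly convex, uniformly smooth space. We know of no earlier proof of these statements.

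Several ideas have antecedents. The qualitative part can also be derived from the stability of $L^p$ due to [Krivine & Maurey, 1981], as we show in Theorem 3.7. The logarithm is akin to that of the triangle projection of [Kwapień & Pełczyński, 1970]. In Hilbert space, [Feischl, 2022] uses triangular truncation in place of a missing Pythagorean identity, and [Harks & Prochno, 2026] sum inequalities for ordered pairs with weights depending on the distance between the indices.

Our notation is as follows. Throughout, $X$ is a uniformly smooth real Banach space. For $y\neq0$, $j(y)$ is the unit functional with $\langle y,j(y)\rangle=\|y\|$, and $j(0)=0$. Uniform smoothness means that

$$\|y+z\|=\|y\|+\langle z,j(y)\rangle+o(\|z\|)\quad\text{uniformly as }\|z\|/\|y\|\to0.\tag{1.2}$$

We take $1<p<\infty$ and $q=p/(p-1)$. The space $L^p$ is real and the measure is arbitrary. We write $J(a)=|a|^{p-1}\operatorname{sgn}a$, so that $J(y)=\|y\|^{p-1}j(y)$ in $L^p$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. Proofs end with ∎.

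## 2. Approximants and the Hilbert transform

**2.1 Definition.** *Let $A$ be accretive and $\varepsilon\ge0$. A point $x$ is an $\varepsilon$-approximant of $A$ if $-\varepsilon x\in Ax$.*

For $\varepsilon>0$ there is at most one such point, denoted by $x(\varepsilon)$. The $0$-approximants are the zeros of $A$.

If $T$ is nonexpansive on any subset of $X$, then $I-T$ is accretive and its approximants solve $Tx=(1+\varepsilon)x$. If $F$ is an accretive map on a set of nonnegative functions in $L^p$, then

$$Ax=\{F(x)-w:\ w\in L^p,\ w\ge0,\ wx=0\}$$

is accretive. Its approximants solve the complementarity problems for $F+\varepsilon I$.

**2.2 Proposition.** *Let $x,y$ be approximants of an accretive operator in $X$, with parameters $\varepsilon>\varepsilon'\ge0$. Then*

$$\|y-x\|\le\frac{\varepsilon-\varepsilon'}{\varepsilon+\varepsilon'}\,\langle x+y,\ j(y-x)\rangle,\tag{2.3}$$

$$\langle x,j(y-x)\rangle\ge0,\qquad \|y-x\|\le\|y-tx\|\quad\forall\,t\le1.\tag{2.4}$$

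*In particular $\|x\|\le2\|y\|$.*

**Proof**

Differentiating the definition of accretivity at $\lambda=0$ gives $\langle\varepsilon x-\varepsilon'y,\ j(y-x)\rangle\ge0$. Now

$$\varepsilon x-\varepsilon'y=\tfrac{\varepsilon-\varepsilon'}2(x+y)-\tfrac{\varepsilon+\varepsilon'}2(y-x)=(\varepsilon-\varepsilon')x-\varepsilon'(y-x).$$

These two expressions give (2.3) and the first part of (2.4). For the second part, apply $j(y-x)$ to $y-tx=(y-x)+(1-t)x$. The last assertion follows from the case $t=0$. ∎

In Hilbert space (2.3) is exactly (1.1). In general its right side is not the increment of a function, and we need a substitute for telescoping.

For an integer $n\ge1$ put

$$w_0=0,\qquad w_h=\frac1h\Big(1-\frac{|h|}n\Big)_+\ \ (h\neq0),\qquad (Hf)_i=\sum_h w_hf_{i+h}.$$

By [Riesz, 1928], convolution with $(1/h)_{h\ne0}$ is bounded on complex $\ell^r(\mathbb Z)$ for $1<r<\infty$. The numbers $(1-|h|/n)_+$ are the Fourier coefficients of the Fejér kernel, which is a probability density. Thus $H$ is an average of modulated copies of that convolution, and its norm on $\ell^r$ is bounded independently of $n$.

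For a real sequence $v=(v_i)_{i\in\mathbb Z}$ define

$$G_i(v)=\sum_h w_h\,J(v_{i+h}-v_i).$$

**2.5 Lemma.** *For every real sequence $v$ and every $n\ge1$,*

$$\sum_i|G_i(v)|^q\le\frac Cn\sum_{0<h<3n}\ \sum_i|v_{i+h}-v_i|^p .$$

**Proof**

We first show that for finitely supported $v$,

$$\sum_i|G_i(v)|^q\le C\sum_i|v_i|^p.\tag{2.6}$$

By homogeneity assume $\|v\|_p=1$. For real $a$ let $u^a_k$ equal $1$ if $0<a<v_k$, equal $-1$ if $v_k<a<0$, and vanish otherwise. Put $U(i,a)=(Hu^a)_i$. Since $\sum_hw_h=0$ and $J$ is locally absolutely continuous,

$$G_i(v)=\sum_hw_h\big[J(v_{i+h}-v_i)-J(-v_i)\big]=(p-1)\int_{\mathbb R}|a-v_i|^{p-2}\,U(i,a)\,da .$$

Let $\nu$ be the product of counting measure on $\mathbb Z$ and $|a|^{p-1}da$ on $\mathbb R$. For each $1<r<\infty$,

$$\int|U|^r\,d\nu\le\|H\|_{\ell^r\to\ell^r}^r\sum_k\int|u^a_k|\,|a|^{p-1}da=\frac1p\,\|H\|_{\ell^r\to\ell^r}^r .\tag{2.7}$$

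Take $f$ with $\|f\|_p\le1$ and put $m_i=\max(|f_i|,|v_i|)$, so that $\sum m_i^p\le2$. Then

$$\Big|\sum_if_iG_i(v)\Big|\le(p-1)\int\Phi\,|U|\,d\nu,\qquad \Phi(i,a)=m_i\,|a-v_i|^{p-2}|a|^{1-p}.$$

We split the integral into two regions. On $|a|\ge2m_i$ we have $\Phi\le Cm_i/|a|$. Hence the integral of $\Phi^{p+1}$ over this region is at most $C\sum m_i^p$.

On $|a|<2m_i$, rescaling $a$ shows that the integral of $\Phi^s$ equals

$$\sum_{m_i>0}m_i^p\int_{-2}^2|a-v_i/m_i|^{(p-2)s}\,|a|^{(p-1)(1-s)}\,da .$$

Fix $s>1$ so close to $1$ that the negative ones among these two exponents have sum greater than $-1$. By Hölder's inequality the inner integral is then bounded uniformly for $v_i/m_i\in[-1,1]$.

Apply Hölder's inequality on each region, using (2.7) with $r$ conjugate to $p+1$ and to $s$ respectively. This gives $|\sum f_iG_i(v)|\le C$, and (2.6) follows by duality.

Now let $v$ be arbitrary. Partition $\mathbb Z$ into intervals $B$ of $n$ integers, and let $B^*$ be the union of $B$ and its two neighbors. For $l\in B^*$, replacing $v$ by $(v-v_l)1_{B^*}$ does not change $G_i$ for $i\in B$. Apply (2.6) and average over $l$ to get

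$$\sum_{i\in B}|G_i(v)|^q\le\frac C{3n}\sum_{k,l\in B^*}|v_k-v_l|^p .$$

Each pair $k,l$ lies in at most three sets $B^*$, so summing over $B$ proves the lemma. ∎

## 3. Growth of approximants in $L^p$

We can now prove the main estimate. It concerns whichever approximants happen to exist.

**3.1 Theorem.** *Let $A$ be any accretive operator in $L^p$, $1<p<\infty$. Let $N\ge2$, let $\varepsilon_0>\dots>\varepsilon_N\ge0$, and let $x_k$ be an $\varepsilon_k$-approximant. Then*

$$\Big(\frac1N\sum_{k=1}^N\|x_k-x_{k-1}\|^p\Big)^{1/p}\le\frac{C_p}{\log N}\,\|x_N\|,$$

*where $C_p$ depends only on $p$.*

**Proof**

Put $x_i=x_0$ for $i<0$ and $x_i=x_N$ for $i>N$. By (2.3),

$$\|x_k-x_i\|^p\le\langle x_i+x_k,\ J(x_k-x_i)\rangle\qquad\forall\, i<k.\tag{3.2}$$

Also $\|x_i\|\le2\|x_N\|$ for all $i$. Both facts are homogeneous, so we may assume $\|x_N\|=\frac12$ and $\|x_i\|\le1$. Define

$$D(h)=\sum_{i\in\mathbb Z}\|x_{i+h}-x_i\|^p,\qquad S(n)=\sum_{0<h<n}\Big(\frac1h-\frac1n\Big)D(h),\qquad M(n)=\frac1n\sum_{0<h<n}D(h).$$

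We must show that $D(1)\le CN/\log^pN$. We may assume $D(1)>0$ and $N\ge6$.

Let $1\le n\le N$ and put $G_i=\sum_hw_hJ(x_{i+h}-x_i)\in L^q$. Since $w$ and $J$ are odd, (3.2) gives

$$\sum_i\langle x_i,G_i\rangle=\sum_{h>0}w_h\sum_i\langle x_i+x_{i+h},\ J(x_{i+h}-x_i)\rangle\ge S(n).$$

All these sums are finite, and at most $3N$ of the $G_i$ are nonzero. Apply Lemma 2.5 at each point of the measure space and integrate. This gives $\sum_i\|G_i\|_q^q\le CM(3n)$. By Hölder's inequality,

$$\big(S(n)/N\big)^q\le C\,M(3n)/N.\tag{3.3}$$

We bound $M(3n)$ in two ways. First, $D(h)\le2^p(N+h)$ gives $M(3n)\le CN$. Second,

$$S(6n)-S(n)\ \ge\ S(6n)-S(3n)\ \ge\ \Big(\frac1{3n}-\frac1{6n}\Big)\sum_{0<h<3n}D(h)=\tfrac12M(3n).$$

Put $s_k=S(6^k)/N$ and let $K\ge1$ be the largest integer with $6^K\le N$. From (3.3) we obtain

$$0<s_k\le C,\qquad s_{k+1}\ge s_k+c\,s_k^{\,q}\qquad(1\le k\le K).$$

Consequently

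$$s_k^{1-q}-s_{k+1}^{1-q}\ \ge\ \frac{1-(1+c\,s_k^{q-1})^{1-q}}{s_k^{q-1}} .$$

Since $s_k\le C$, the right side is bounded below by a positive constant depending only on $p$. Sum from $k_0=\lceil K/2\rceil$ to $K$ and use $1/(q-1)=p-1$. This gives

$$s_{k_0}\le C\,K^{1-p}.\tag{3.4}$$

It remains to bound $S$ from below. The triangle inequality gives $D(1)^{1/p}\le D(h)^{1/p}+D(h+1)^{1/p}$, so $D(h)+D(h+1)\ge2^{1-p}D(1)$. Therefore, for $n\ge6$,

$$S(n)\ge\frac12\sum_{1\le l\le n/4}\frac{D(2l-1)+D(2l)}{2l}\ge c\,D(1)\log n .\tag{3.5}$$

Taking $n=6^{k_0}$ and comparing with (3.4), we get $D(1)/N\le CK^{-p}$. ∎

**3.6 Corollary.** *Let $A$ be accretive in $L^p$, $1<p<\infty$.*

a) *If in Theorem 3.1 all steps $\|x_k-x_{k-1}\|$ are at least $\delta>0$, then $N\le\exp(C_p\|x_N\|/\delta)$.*

*Let $E$ be the set of $\varepsilon>0$ for which $x(\varepsilon)$ exists, and assume that $\inf E=0$. Then, as $\varepsilon\to0$ in $E$:*

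b) *Either $\|x(\varepsilon)\|\to\infty$ or $x(\varepsilon)$ converges strongly.*

c) *If the graph of $A$ is closed, then $x(\varepsilon)$ converges if and only if $A$ has a zero. The limit is the unique zero $x^*$ such that $\langle x^*,j(z-x^*)\rangle\ge0$ for every zero $z$.*

**Proof**

Part (a) is immediate from Theorem 3.1.

For (b), suppose the norms do not tend to infinity. By Proposition 2.2 they are then bounded on $E$. If the approximants were not Cauchy, there would be $\delta>0$ such that below every $\varepsilon\in E$ lie two parameters whose approximants are at least $2\delta$ apart. One of these approximants is at distance at least $\delta$ from $x(\varepsilon)$. Repeating this choice gives arbitrarily many steps of size at least $\delta$, contrary to (a).

For (c), suppose $x(\varepsilon)\to x^*$. Then $-\varepsilon x(\varepsilon)\to0$, so $0\in Ax^*$. Conversely, let $z$ be a zero. Proposition 2.2 with $\varepsilon'=0$ gives $\|x(\varepsilon)\|\le2\|z\|$ and $\langle x(\varepsilon),j(z-x(\varepsilon))\rangle\ge0$. Thus $x(\varepsilon)$ converges by (b). The limit satisfies the stated inequality because $j$ is continuous away from $0$. If two zeros satisfy that inequality, adding the two inequalities shows that they coincide. ∎

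For $p=2$ the point $x^*$ is the zero of least norm.

The qualitative statements extend beyond $L^p$. A space is *stable* if the two iterated limits of $\|y_i+z_k\|$ agree, for all bounded sequences and all free ultrafilters on the two indices. By [Krivine & Maurey, 1981], $L^p$ and the mixed norm spaces $L^p(L^r)$, $1<r<\infty$, are stable.

**3.7 Theorem.** *Parts (b) and (c) of Corollary 3.6 hold in every stable, uniformly smooth Banach space.*

**Proof**

It suffices to show that a bounded sequence $x_i=x(\varepsilon_i)$ with $\varepsilon_i\downarrow0$ converges. For free ultrafilters $\mathcal U,\mathcal V$ put

$$f(s,t)=\lim_{i,\mathcal U}\lim_{k,\mathcal V}\|sx_k-tx_i\| .$$

By (2.4), $f(1,t)\ge f(1,1)$ for $t\le1$. Interchanging the limits and using (2.4) again gives $f(s,1)\ge f(1,1)$ for $s\le1$.

Suppose $f(1,1)>0$. By (1.2), $f$ is differentiable at $(1,1)$, and both partial derivatives there are nonpositive. But $f$ is positively homogeneous, so their sum is $f(1,1)$. This contradiction shows that $f(1,1)=0$.

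Taking $\mathcal U=\mathcal V$, we see that the sequence converges along every free ultrafilter. The general case shows that all these limits agree. ∎

## 4. Application to the Leray–Schauder principle

Let $D\subset X$ be open with $0\in D$. A map $T:\overline D\to X$ satisfies the *Leray–Schauder condition* if

$$\text{(LS)}:\qquad Tx\ne\lambda x\qquad\forall\,x\in\partial D,\ \lambda>1 .$$

**4.1 Theorem.** *Let $X$ be a closed subspace of $L^p$, $1<p<\infty$, or more generally a stable, uniformly smooth space. Let $D\subset X$ be any bounded open set containing $0$, and let $T:\overline D\to X$ be nonexpansive and satisfy (LS). Then the approximant $x(\varepsilon)$ of $I-T$ exists for every $\varepsilon>0$, and it converges strongly to a fixed point of $T$ as $\varepsilon\to0$.*

**Proof**

Existence follows from the continuation method for contractions [Granas, 1994], which we recall. Let $P$ be the set of $t\in[0,1)$ for which $x=tTx$ has a solution $x_t\in\overline D$. Then $0\in P$, and $x_t\in D$ by (LS).

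The map $T$ is bounded, say by $R$, and $(1-t)\|x_t-x_s\|\le|t-s|R$ for $s,t\in P$. Hence $P$ is closed in $[0,1)$.

Let $s\in P$ and choose a closed ball of radius $r$ about $x_s$ contained in $D$. If $|t-s|R\le(1-t)r$, the contraction $tT$ maps this ball into itself. Hence $P$ is open, and so $P=[0,1)$.

Thus $x(\varepsilon)=x_{1/(1+\varepsilon)}$ exists and is bounded. The graph of $I-T$ is closed, so Corollary 3.6 or Theorem 3.7 applies. ∎

**Remark**

The theorem covers the Sobolev spaces $W^{k,p}$ with the norm $(\sum_{|\alpha|\le k}\|\partial^\alpha u\|_p^p)^{1/p}$. In subspaces of $L^p$, Corollary 3.6(a) also bounds the number of $\delta$-steps along the path. The bound depends only on $p$ and on the ratio of the diameter of $D$ to $\delta$.

## 5. Sharpness

Both of our examples come from curves. The first step is to realize a suitable curve as the path of approximants of a nonexpansive map on an open set.

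**5.1 Lemma.** *Let $Q=[0,b]$ with $b>0$, or $Q=[0,\infty)$. Let $\gamma:Q\to X$ be bounded, with bounded Lipschitz derivative. Suppose that for some $\alpha\in(0,1]$ and all $s<t$,*

$$\|\gamma(t)-\gamma(s)\|\ge\alpha\min(1,t-s),\qquad\big\langle\gamma(s),\,j(\gamma(t)-\gamma(s))\big\rangle\ge\alpha .\tag{5.2}$$

*Then there are a bounded connected open set $D\ni0$, a nonexpansive map $T:\overline D\to X$ satisfying (LS), and a strictly decreasing function $\varepsilon(t)>0$, such that $\gamma(t)$ is the $\varepsilon(t)$-approximant of $I-T$. If $Q=[0,\infty)$, then $\varepsilon(t)\to0$ and $T$ has no fixed point.*

**Proof**

The speed of $\gamma$ is bounded, Lipschitz and at least $\alpha$. After reparametrizing and decreasing $\alpha$, we may assume $\|\gamma'\|=1$. We write $b=\infty$ in the unbounded case, and $d=\gamma(t)-\gamma(s)$ for $s<t$.

*Step 1: the map on the curve.* By (1.2) and (5.2) there is $\theta_0>0$ such that

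$$\|d-\theta\gamma(s)\|\le\|d\|-\alpha\theta/2\qquad\text{whenever }0\le\theta\le\theta_0\|d\| .$$

Put

$$K=4/\alpha,\qquad\varepsilon(t)=(\alpha\theta_0/K)\,e^{-Kt},\qquad\tau(t)=(1+\varepsilon(t))\gamma(t).$$

The number $\theta=\varepsilon(s)-\varepsilon(t)$ satisfies

$$K(t-s)\,\varepsilon(t)\le\theta\le\alpha\theta_0\min(1,t-s)\le\theta_0\|d\| .$$

Since $\tau(t)-\tau(s)=(d-\theta\gamma(s))+\varepsilon(t)d$ and $\|d\|\le t-s$, we obtain

$$\|\tau(t)-\tau(s)\|\le\|d\|-\tfrac\alpha4\big(\varepsilon(s)-\varepsilon(t)\big).\tag{5.3}$$

In particular $\|\tau'(t)\|\le1-\varepsilon(t)$.

Let $\Gamma$ consist of three pieces:

- the segment $\{\lambda\gamma(0):0\le\lambda\le1\}$, on which we put $\sigma=0$;
- the curve $\gamma(Q)$, on which we put $\sigma(\gamma(t))=t$;
- if $b<\infty$, the segment $\{\lambda\gamma(b):1\le\lambda\le1+\varepsilon(b)\}$, on which we put $\sigma=b$.

Two points with labels $s<t$ have the form $x=\lambda\gamma(s)$ and $x'=\lambda'\gamma(t)$ with $\lambda\le1\le\lambda'$. The functional $j(d)$ is positive at both $\gamma(s)$ and $\gamma(t)$. Hence

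$$\|x'-x\|\ge\langle x'-x,j(d)\rangle\ge\|d\| .\tag{5.4}$$

It follows that $\sigma$ is well defined. It also follows that $\sigma$ is bounded along convergent sequences, so $\Gamma$ is closed.

If $\|x-x'\|<\alpha$, then (5.2) and (5.4) give $t-s\le\|x-x'\|/\alpha$. By Taylor's formula there is therefore a constant $\Lambda$ such that, for $x,x'\in\Gamma$,

$$|\sigma(x)-\sigma(x')|\le\|x-x'\|+\Lambda\|x-x'\|^2\qquad\text{whenever }\|x-x'\|<\alpha.\tag{5.5}$$

*Step 2: local extension.* We use a variant of the formula of [McShane, 1934]. Let $\omega(r)=r+(\Lambda+1)r^2$. For $y$ at distance less than $\alpha/2$ from $\Gamma$ define

$$\pi(y)=\inf\{\sigma(x)+\omega(\|y-x\|):\ x\in\Gamma,\ \|y-x\|<\alpha/2\},\qquad Ty=\tau(\min(\pi(y),b)).$$

Fix $x_0\in\Gamma$ and let $\|y-x_0\|<\rho<\alpha/2$. The choice $x=x_0$ gives a value at most $\sigma(x_0)+\omega'(\alpha)\rho$. By (5.5), any admissible $x$ gives a value at least

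$$\sigma(x_0)+\|x-x_0\|^2-\omega'(\alpha)\rho .$$

So $\pi(x_0)=\sigma(x_0)$, and only points with $\|x-x_0\|^2\le2\omega'(\alpha)\rho$ affect the infimum. For small $\rho$ these points are admissible for every $y$ in the ball $B(x_0,\rho)$. On that ball $\pi$ is thus the infimum of a fixed family of functions with Lipschitz constant $1+O(\sqrt\rho)$.

Near $\sigma(x_0)$, the quantity $\|\tau'\|$ is bounded by a number less than $1$. Hence every $x\in\Gamma$ has a radius $\rho(x)>0$ such that $T$ is defined and nonexpansive on $B(x,2\rho(x))$.

*Step 3: global nonexpansiveness.* For $x\in\Gamma$ put

$$\delta(x)=\inf\{\|x-x'\|-\|Tx-Tx'\|:\ x'\in\Gamma,\ \|x-x'\|\ge\rho(x)\}.$$

If $|\sigma(x')-\sigma(x)|\le\rho(x)/2$, the difference in braces is at least $\rho(x)/2$. Otherwise (5.3) and (5.4) show that it is at least

$$\tfrac\alpha4\,\varepsilon(\sigma(x))\big(1-e^{-K\rho(x)/2}\big).$$

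So $\delta(x)>0$. Let $r(x)=\min(\rho(x),\delta(x)/4)$ and $V=\bigcup_{x\in\Gamma}B(x,r(x))$.

Take $y\in B(x,r(x))$ and $y'\in B(x',r(x'))$, where $r(x')\le r(x)$. If $\|x-x'\|<\rho(x)$, both points lie in $B(x,2\rho(x))$. Otherwise

$$\|Ty-Ty'\|\le\|Tx-Tx'\|+2r(x)\le\|x-x'\|-2r(x)\le\|y-y'\| .$$

Thus $T$ is nonexpansive on the bounded open set $V$.

*Step 4: the domain.* If $b=\infty$, then $T$ has no fixed point on $\Gamma$, because $\gamma$ never vanishes. In this case we delete the fixed points of $T$ from $V$, which remains open.

Since $\Gamma$ is closed and connected, there is a connected open set $D$ with $\Gamma\subset D\subset\overline D\subset V$. The three pieces of $\Gamma$ contain solutions of $Tx=(1+\varepsilon)x$ for $\varepsilon\ge\varepsilon(0)$, for $\varepsilon=\varepsilon(t)$, and, if $b<\infty$, for $\varepsilon\le\varepsilon(b)$. This covers every $\varepsilon>0$. Approximants are unique, so none lies on $\partial D$, and (LS) holds. ∎

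We now show that the logarithm in Theorem 3.1 cannot be improved.

**5.6 Theorem.** *Let $1<p<\infty$, $p\ne2$, and $N\ge2$. There are a bounded connected open set $D\ni0$ in $L^p[0,1]$ and a nonexpansive map $T:\overline D\to L^p[0,1]$ satisfying (LS) with the following property. For suitable $\varepsilon_0>\dots>\varepsilon_N>0$, the approximants of $I-T$ satisfy*

$$\|x_i-x_k\|\ge\frac{c_p}{\log N}\,\|x_N\|>0\qquad\forall\, i\ne k,$$

*where $c_p>0$ depends only on $p$.*

**Proof**

We first construct a periodic function whose increments are skewed. Write $\mathbb E$ for the mean over $\theta\in[0,2\pi]$, and let

$$\psi(u)=\mathbb E\,J(-\sin\theta+u\cos2\theta).$$

Then $\psi(0)=0$ and

$$\psi'(0)=(p-1)\,\mathbb E\big[|\sin\theta|^{p-2}\cos2\theta\big]=\frac{(p-1)(2-p)}p\,\mathbb E|\sin\theta|^{p-2}\ne0 .$$

For $p<2$ the differentiation is justified by the bound $|J(x+y)-J(x)|\le C|y|\,|x|^{p-2}$. Hence there is $\eta$ with $0<|\eta|\le\frac12$ such that $\psi(2\eta u)>0$ for $0<u\le1$.

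Put $g(\theta)=\cos\theta+\eta\sin2\theta$. Then

$$g(\theta+\tfrac h2)-g(\theta-\tfrac h2)=2\sin\tfrac h2\,\big(-\sin\theta+2\eta\cos\tfrac h2\,\cos2\theta\big).\tag{5.7}$$

The function

$$\phi(h)=\mathbb E\,J\big(g(\theta+h)-g(\theta)\big)=J\big(2\sin\tfrac h2\big)\,\psi\big(2\eta\cos\tfrac h2\big)$$

is therefore odd, $2\pi$-periodic and positive on $(0,\pi)$. Moreover $\phi(h)/h^{p-1}\to\psi(2\eta)>0$ as $h\downarrow0$.

Let $W(h)=\int_0^h\phi(u)\,du/u$. On each interval $[2l\pi,2(l+1)\pi]$ the function $W$ first increases and then decreases. Its net change there is positive, because $1/u$ is decreasing. Hence there are $c_1,C_1>0$, depending only on $p$, such that

$$c_1\min(1,h)^{p-1}\le W(h)\le C_1h^{p-1}\qquad\forall\,h>0.$$

Next we superpose many frequencies. Fix $\beta\in(0,\frac12]$ with $C_1\beta^{p-1}\le c_1/2$. Put $a=\beta/N^2$ and $L=\log(1/a)$, so that $1\le L\le C\log N$. Give $\Omega=[0,2\pi]\times[a,1]$ the measure $\frac{d\theta}{2\pi}\frac{d\xi}\xi$, which has mass $L$. The space $L^p(\Omega)$ is isometric to $L^p[0,1]$. Define

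$$\gamma(t)(\theta,\xi)=m+g(\theta+\xi t),\qquad0\le t\le N^2,$$

with a constant $m$ to be chosen. This curve is smooth.

Let $d=\gamma(s+h)-\gamma(s)$, where $0<h\le N^2$. Since $ah\le\beta\min(1,h)$,

$$\int_\Omega J(d)=W(h)-W(ah)\ge\tfrac12c_1\min(1,h)^{p-1}.$$

Pointwise, $|g|\le\frac32$ and $|d|\le3\min(1,h)$. So for $m=C_2L$, with $C_2$ large and depending only on $p$,

$$\langle\gamma(s),J(d)\rangle\ge L\min(1,h)^{p-1}.$$

As $\|d\|\le3L^{1/p}\min(1,h)$, the second condition in (5.2) holds.

Multiplying (5.7) by $\sin\theta$ and averaging shows that $\mathbb E|d(\cdot,\xi)|\ge|\sin(\xi h/2)|$. Therefore

$$\|d\|^p\ge\int_{ah}^h\big|\sin\tfrac u2\big|^p\,\frac{du}u .$$

The part of this integral over $[h/2,h]$ is at least $c\min(1,h)^p$, which gives the first condition in (5.2). If $h\ge N$, the range of integration contains $[1,N]$, so $\|d\|^p\ge c\log N$.

Apply Lemma 5.1 and take $x_k=\gamma(kN)$. These points are at least $c(\log N)^{1/p}$ apart, while

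$$0<\|x_N\|\le(m+\tfrac32)L^{1/p}\le C(\log N)^{1+1/p}.\qquad∎$$

**Remark**

Thus the bound of Corollary 3.6(a) is attained for $p\ne2$, up to the constant in the exponent. For $p=2$, (1.1) allows at most $\|x_N\|^2/\delta^2$ steps. Our domains are thin neighborhoods of curves. We make no claim that the same order is attained by $m$-accretive operators or on convex domains.

Finally we show that stability cannot be dropped from Theorems 3.7 and 4.1, even in the presence of uniform convexity.

**5.8 Theorem.** *Let $|\cdot|$ be the norm of a separable infinite-dimensional Hilbert space, and let $0<\eta<1$. There is a uniformly convex and uniformly smooth norm with*

$$(1-\eta)|y|^2\le\|y\|^2\le(1+\eta)|y|^2$$

*and the following property. On the closure of some bounded connected open set $D\ni0$ there is a $\|\cdot\|$-nonexpansive map $T$ that satisfies (LS) and has no fixed point. The approximants of $I-T$ exist for all $\varepsilon>0$ and are bounded, but they have no strong cluster point as $\varepsilon\to0$.*

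**Proof**

We work in $\mathbb R\oplus L^2(\mathbb R)$, and write $e=(1,0)$. Take a smooth function $f\ge0$ supported in $[0,1]$, with $L^2$ norm $|f'|=1$. Put $v(t)=(0,f(\cdot-t))$, and let

$$\Sigma=\Big\{\frac{v(t)-v(s)}{|v(t)-v(s)|}:\ 0\le s<t\Big\}.$$

We claim that $\Sigma$ and $-\Sigma$ are a positive distance apart. Let $\varphi_s(x)=s+2-x$ on $[s,s+2]$, and let $\varphi_s=0$ elsewhere. The function $t\mapsto\langle v(t),\varphi_s\rangle$ is nonincreasing for $t\ge s$ and has slope $-\int f$ on $[s,s+1]$. Hence

$$\langle v(t)-v(s),\varphi_s\rangle\le-\min(1,t-s)\textstyle\int f .\tag{5.9}$$

Also $|v(t)-v(s)|\le\min(t-s,2|f|)$.

Let $z,z'\in\Sigma$ come from the pairs $(s,t)$ and $(s',t')$, with $s\le s'$. Then $\langle z',\varphi_s\rangle\le0$, while $\langle z,\varphi_s\rangle$ is at most a fixed negative number. Since $|\varphi_s|$ does not depend on $s$, $|z+z'|$ is bounded away from zero. This proves the claim.

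There is consequently a bounded Lipschitz function equal to $1$ on $\Sigma$ and to $-1$ on $-\Sigma$. By [Lasry & Lions, 1986], every bounded uniformly continuous function on a Hilbert space is a uniform limit of bounded functions with bounded Lipschitz gradient. Approximate within $\frac12$ and take the odd part. We obtain a bounded odd function $\chi$, with bounded Lipschitz gradient, such that $\chi\ge\frac12$ on $\Sigma$. Define

$$\Psi(y)=\langle y,e\rangle\,|y|\,\chi(y/|y|),\qquad\Psi(0)=0 .$$

This function is even and homogeneous of degree two. Near the unit sphere its gradient is bounded and locally Lipschitz, with a uniform constant. By homogeneity $\nabla\Psi$ is Lipschitz on the whole space.

Choose $\kappa>0$ so that $\kappa\nabla\Psi$ has Lipschitz constant at most $\eta$, and put

$$\|y\|^2=|y|^2+2\kappa\Psi(y).$$

The stated bounds on $\|y\|^2$ follow. The gradient $I+\kappa\nabla\Psi$ of $\frac12\|\cdot\|^2$ is strongly monotone with modulus $1-\eta$ and Lipschitz with constant $1+\eta$. So $\|\cdot\|$ is a uniformly convex and uniformly smooth norm.

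Let $\gamma(t)=me+v(t)$ for $t\ge0$, where $m=2(1+|f|)/\kappa$. This curve is bounded, and so are its first two derivatives. For $s<t$ the vector $d=\gamma(t)-\gamma(s)$ is orthogonal to $e$. Hence

$$\|d\|=|d|,\qquad j(d)=d/|d|+\kappa\,\chi(d/|d|)\,e,$$

and therefore

$$\langle\gamma(s),j(d)\rangle\ge-|f|+\kappa m/2=1 .$$

Together with (5.9), this verifies (5.2). Lemma 5.1 now provides $D$ and $T$, and Step 4 of its proof shows that all approximants exist. By the first condition in (5.2), $\gamma(t)$ has no cluster point as $t\to\infty$. ∎
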